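# Sharp McFadden–Train Bounds: Counting the Logit Components Needed to Approximate a Random Utility Model (RUM)

Claude

*Autonomous unpublished manuscript*

## Abstract

The random utility model (RUM) is the standard description of how a population chooses from slates of items. McFadden and Train (2000) proved that mixtures of multinomial logits approximate every RUM, which raises the question of how many components are required. For $n$ items and constant error, Chierichetti et al. (2021) showed that the answer is $n$ up to logarithmic factors. For vanishing error, parameter counting and Carathéodory's theorem leave a gap of a factor $n$.

In this paper, we settle the question for every fixed slate size $s\ge2$ and every error $\varepsilon$ from a small constant down to zero. The worst-case number of components is
$$\Theta\big(\min\{n^s,\ \varepsilon^{-2}\log(2+n^s\varepsilon^2)\}\big).$$
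The lower bound holds even if each component is an arbitrary model with independent utilities. Its proof builds a linearity test into the rankings, which forces an accurate mixture to consist of nearly deterministic components.

For slates of unrestricted size, we show that the answer is $\Theta(n/\varepsilon^2)$ at every polynomial accuracy, and $\Theta(n2^n)$ for vanishing error.

## 1 Introduction

Recommendation, demand estimation and learning from human preferences all need models of a heterogeneous population. A *random utility model* (RUM) is a distribution $\mu$ over rankings of $[n]=\{1,\dots,n\}$. When a nonempty *slate* $S\subseteq[n]$ is offered, a ranking is drawn and its highest item in $S$ wins. We write $\mu_S$ for the law of the winner, and compare two models in total variation:
$$\operatorname{dist}_s(\mu,\nu)=\max_{1\le|S|\le s}\ \frac12\sum_{x\in S}|\mu_S(x)-\nu_S(x)|. \tag{1}$$

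An *independent-utility model* ranks the items by independent real random variables, breaking ties by label. The main example is the *multinomial logit* (MNL), where item $x$ has utility $\ln w_x$ plus standard Gumbel noise and wins $S$ with probability $w_x/\sum_{y\in S}w_y$. On pairs, this is the Bradley–Terry model. Probit models with diagonal covariance and single deterministic rankings are other examples.

Mixtures of MNLs are dense among RUMs (McFadden and Train, 2000). We study the cost of this approximation. Let $K^*(n,s,\varepsilon)$ be the least $K$ such that every RUM $\mu$ on $[n]$ satisfies
$$\inf\{\operatorname{dist}_s(\mu,\nu):\ \nu\text{ is a mixture of at most }K\text{ MNLs}\}\le\varepsilon .$$
The mixing weights are arbitrary, and $\varepsilon=0$ is allowed.

### 1.1 Sparse Approximation of RUMs

The closest earlier work is Chierichetti et al. (2021). By sampling rankings, they obtained $O(n/\varepsilon^2)$ components for all slates, and $O(s\log n/\varepsilon^2)$ for slates of size at most $s$. They proved that the first bound is optimal up to logarithmic factors when $\varepsilon$ is constant. A related question, about ensembles of reward functions that match pairwise preference frequencies, appears in Halpern et al. (2025).

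For general polytopes in a cube, the optimal sparsity of approximate convex combinations is understood through discrepancy theory (Spencer, 1985; Reis and Rothvoss, 2022). The upper bounds carry over to RUMs. The lower bounds do not, since a mixture may use any of the $n!$ rankings and a continuum of MNLs.

### 1.2 Vanishing Error and Parameter Counting

Carathéodory's theorem shows that $1+\sum_S(|S|-1)$ components suffice, where the sum is over the slates of interest (Chang et al., 2022). This is $O(n^s)$ for fixed $s$, and $O(n2^n)$ for all slates. Each component, however, brings $n$ parameters, so one might hope to divide these bounds by $n$.

Counting bits cannot rule this out either. At accuracy $n^{-s/2}$, the whole table of choice probabilities fits in $O(n^s\log n)$ bits, which is the length of a list of $O(n^{s-1})$ rankings.

### 1.3 Summary of Contributions

We prove the following bounds, for $\varepsilon$ below a small constant and $n$ large enough. The implied constants depend only on $s$ in the first row and only on $\gamma$ in the second.

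| Slates | Error | $K^*$ | Result |
|---|---|---|---|
| Size at most $s$, fixed | any $\varepsilon\ge0$ | $\Theta(\min\{n^s,\varepsilon^{-2}\log(2+n^s\varepsilon^2)\})$ | Theorem 3.4 |
| All | $\varepsilon\ge n^{-\gamma}$, $\gamma$ fixed | $\Theta(n/\varepsilon^2)$ | Theorem 4.2 |
| All | $\varepsilon=0$ | $\Theta(n2^n)$ | Theorem 4.3 |

Our contribution is the lower bounds. The upper bounds follow from known tools and use only deterministic rankings. Thus, in all three regimes, the continuous parameters of the logit save at most a constant factor in the worst case.

## 2 Background: Sparse Convex Combinations

### 2.1 Upper Bounds by Halving

We use the theorem of Spencer (1985): given $D$ subsets of $L$ points, the points have a $\pm1$ coloring whose sum on every subset is $O(\sqrt{L\log(2+D/L)})$ in absolute value. The following consequence is standard.

**Lemma 2.1.** *Let $D=\min\{(2n)^s,3^n\}$. For $0<\varepsilon\le1$,*
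$$K^*(n,s,\varepsilon)=O\big(\varepsilon^{-2}\log(2+D\varepsilon^2)\big).$$
*Moreover, $K^*(n,s,0)\le1+\sum_{1\le|S|\le s}(|S|-1)$.*

*Proof.* Every ranking is a limit of MNLs, so it suffices to use rankings. The second claim is then Carathéodory's theorem.

The distance (1) is the largest difference in probability over at most $D$ events of the form "the winner of $S$ lies in $T$". Approximate $\mu$ within $\varepsilon/2$ by the uniform distribution on a multiset of rankings whose size is a large power of two.

When the size is $L$, apply Spencer's theorem to these events and the whole multiset. Recolor as few points as possible to make the two classes equal, which at most doubles the discrepancy bound, and keep one class. Each probability changes by $O(\sqrt{\log(2+D/L)/L})$. Halving down to size $K$ therefore costs $O(\sqrt{\log(2+D/K)/K})$ in total. This is at most $\varepsilon/2$ once $K$ exceeds a large constant times $\varepsilon^{-2}\log(2+D\varepsilon^2)$. ∎

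### 2.2 A Distribution with No Sparse Approximation

For integers $r\ge1$ and $m\ge0$, put $N=2^m$ and $\Omega=\{0,1,\dots,r\}\times\mathbb F_2^m$. For $\Delta:\Omega\to\mathbb R$, define
$$\widehat\Delta_j(u)=\sum_{a\in\mathbb F_2^m}(-1)^{\langle a,u\rangle}\Delta(j,a),\qquad \|\Delta\|=\max_{u\in\mathbb F_2^m}\sum_{j=1}^r|\widehat\Delta_j(u)| .$$
The index $j=0$ only holds leftover probability mass.

**Lemma 2.2.** *There is a distribution $\theta$ on $\Omega$ such that every distribution $\theta'$ on $\Omega$ with at most $rN/48^2$ support points satisfies $\|\theta-\theta'\|>1/(48\sqrt N)$.*

*Proof.* Let $M=rN$, and index $\mathbb R^M$ by $[r]\times\mathbb F_2^m$. The norm
$$|y|_*=N^{-1/2}\sum_{j=1}^r\sum_u|\widehat y_j(u)|$$
is the $\ell_1$ norm after an orthogonal transformation. Its balls of radius $M/24$ thus have volume $(M/12)^M/M!\le(e/12)^M$.

There are $\binom{2M}{M}\le4^M$ nonnegative integer vectors with sum at most $M$. Since $4e/12<1$, some $z\in[0,1]^M$ is at distance more than $M/24$ from all of them. Let $\theta=z/M$ for $j\ge1$, and put the remaining mass on $(0,0)$.

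Given $\theta'$, let $y$ be the restriction of $M\theta'$ to $j\ge1$. By Cauchy–Schwarz and sparsity,
$$\big|y-\lfloor y\rfloor\big|_*\le\sqrt M\,\big\|y-\lfloor y\rfloor\big\|_2\le M/48 .$$
Hence $|z-y|_*>M/48$. For $\Delta=\theta-\theta'$, this reads $\sum_u\sum_{j\ge1}|\widehat\Delta_j(u)|>\sqrt N/48$. Averaging over the $N$ values of $u$ gives the claim. ∎

### 2.3 Two Draws from One Component

Let $\nu$ be a mixture of $K$ independent-utility models. Draw a component $J$, and then two independent utility vectors $U,U'$ from that component. A *hybrid* takes a set of coordinates from $U$ and the others from $U'$, with the set chosen independently of $(J,U,U')$. Since utilities are independent given $J$, the ranking of every hybrid has law $\nu$.

**Lemma 2.3.** *Let $A$ and $A'$ be the values of one function on the rankings of $U$ and $U'$. The law of $A$ is within total variation distance $\Pr[A\ne A']$ of a distribution with at most $K$ support points.*

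*Proof.* Let $a^{(k)}$ be a most likely value of $A$ given $J=k$. Then
$$\Pr[A=A'\mid J=k]\le\Pr[A=a^{(k)}\mid J=k].$$
Thus $\Pr[A\ne a^{(J)}]\le\Pr[A\ne A']$, and $a^{(J)}$ takes at most $K$ values. ∎

## 3 Self-Checking Rankings: Slates of Bounded Size

In this section $s\ge2$ is fixed, and implied constants depend only on $s$.

### 3.1 Approach: A Linearity Test Inside a Ranking

We encode the points of $\Omega$ as rankings so that small slates reveal the Fourier coefficients of $\theta$. The encoding also carries consistency checks that can be read from pairs. These prevent a mixture from gaining anything by using other rankings, or by randomizing within a component.

The checks are the linearity test of Blum et al. (1993) and the multiplication test for the long code (Bellare et al., 1998). Expressing products of bits through pairwise comparisons has a precedent in Maksimenko (2017), who realized Boolean quadric polytopes as faces of linear ordering polytopes.

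Assume $n\ge320s$. Let $b\ge2$ be the largest integer with $20s\,4^b\le n$, and set $d=2sb$. Then $2^d=\Theta(n^s)$. Fix $1\le r\le b$ and $0\le m\le d-r$.

Write $\alpha\in\mathbb F_2^d$ as $(\alpha_1,\dots,\alpha_{2s})$ with $\alpha_i\in\mathbb F_2^b$. Call $\alpha$ *admissible* if at most one of its first $r$ coordinates is 1. We identify $(j,a)\in\Omega$ with the admissible vector $(e_j,a,0)$, where $e_1,\dots,e_r$ are the unit vectors of $\mathbb F_2^r$ and $e_0=0$.

**Variables and equations.** For $i\in[2s]$, $\ell\in[s]$ and $u,v\in\mathbb F_2^b$, introduce $0/1$ variables $f_i(u)$ and $g_\ell(u,v)$, and the integer equations
$$f_i(u)+f_i(v)=f_i(u\oplus v)+2w, \tag{2}$$
$$f_{2\ell-1}(u)+f_{2\ell}(v)=g_\ell(u,v)+2w. \tag{3}$$
Every equation has its own fresh $0/1$ carry variable $w$, with one exception. In (2), if $i=1$ and $u,v$ are supported on the first $r$ coordinates, the carry is the variable $f_1(u\wedge v)$, where $\wedge$ is the coordinatewise product.

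For admissible $\alpha$, the values $f_i(u)=\langle\alpha_i,u\rangle$ extend uniquely to a solution of all the equations.

**Types.** Give $g_\ell(u,v)$ type $\ell$, and give all other variables so far type 1. For each equation $x+y=z+2w$, add four fresh *copies* $x',y',z',w'$, of types $s+1,\dots,s+4$ respectively. There are $q=s+4$ types in total.

**Items.** The items are the variables, including the copies, and $2q-1$ *pivots* $p_1,\dots,p_{2q-1}$. There are $3s\,4^b$ equations, so we use at most
$$2s\,2^b+s\,4^b+5\cdot3s\,4^b+2s+7\le20s\,4^b\le n$$
items. Unused items are ranked last and play no role.

> **Algorithm 1: Sampling from the target RUM $\mu$**
>
> **Input:** The distribution $\theta$ of Lemma 2.2.
>
> **Output:** A ranking of $[n]$.
>
> 1. Draw $\alpha\sim\theta$ and form the corresponding solution of (2)–(3). Give each copy the value of its original.
> 2. Order the pivots as $p_1\succ\dots\succ p_{2q-1}$. They delimit zones $1,\dots,2q$, numbered from the top.
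> 3. Place each variable of type $\tau$ in zone $\tau$ if its value is 1, and in zone $q+\tau$ otherwise.
> 4. Order each zone by label.

In an arbitrary ranking, the *zone* of a variable is one plus the number of pivots above it. Its *value* is 1 if its zone is at most $q$, and 0 otherwise. A variable of type $\tau$ is *misplaced* if its zone is neither $\tau$ nor $q+\tau$. A variable in a smaller zone always ranks above one in a larger zone. We use the same symbol for a variable and its value.

### 3.2 Theoretical Analysis

Let $\nu$ be a mixture of $K$ independent-utility models, and let $\delta=\operatorname{dist}_s(\mu,\nu)$. Probabilities refer to $\nu$ unless marked otherwise. We first show that $\nu$ must respect every individual equation.

**Lemma 3.1.**

1. *Each variable is misplaced with probability $O(\delta)$.*
2. *For variables $x_1,\dots,x_t$ of distinct types with $t\le s$, we have $|\mathbb E_\nu\prod_ix_i-\mathbb E_\mu\prod_ix_i|=O(\delta)$.*
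3. *Each equation in (2)–(3) fails with probability $O(\delta)$.*

*Proof.* Let $E$ be the event that the pivots are out of order. The slates $\{p_j,p_{j+1}\}$ give $\Pr[E]\le(2q-2)\delta$.

Fix a variable $x$, and put $I_j=\mathbb 1\{p_j\succ x\}$, with $I_0=1$ and $I_{2q}=0$. Outside $E$, the indicator that $x$ is in zone $j$ equals $I_{j-1}-I_j$. For a forbidden zone, this difference has mean zero under $\mu$, and hence mean at most $2\delta$ under $\nu$. So that zone has probability at most $2\delta+2\Pr[E]$. This proves part 1.

For part 2 with $t=1$, note that $x=1-I_q$ outside $E$. For $t\ge2$, list the variables by increasing type. If none is misplaced, the indicator that $x_t$ wins $\{x_1,\dots,x_t\}$ is
$$x_t\prod_{i<t}(1-x_i).$$
The means of this polynomial under $\mu$ and $\nu$ therefore differ by $O(\delta)$. Its top monomial is $\pm\prod_i x_i$, and the other monomials are handled by induction on $t$.

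For part 3, associate with the equation $x+y=z+2w$ the penalty
$$(x'+y'-z'-2w')^2+(x-x')^2+(y-y')^2+(z-z')^2+(w-w')^2 .$$
It is nonnegative, vanishes under $\mu$, and is at least 1 when the equation fails. Its multilinear expansion has $O(1)$ bounded terms, each involving at most two variables, of distinct types. By part 2, its mean under $\nu$ is $O(\delta)$. ∎

We next decode a vector from each ranking. We use the soundness of the linearity test (Blum et al., 1993; Bellare et al., 1996): the relative Hamming distance from $F:\mathbb F_2^b\to\mathbb F_2$ to the nearest linear function is at most the fraction of pairs $(u,v)$ with $F(u)\oplus F(v)\ne F(u\oplus v)$.

For each ranking, let $\langle A_i,\cdot\rangle$ be a nearest linear function to $f_i$, with a fixed rule for ties. Put $A=(A_1,\dots,A_{2s})\in\mathbb F_2^d$.

**Lemma 3.2.** *For every $i$ and $u$,*
$$\Pr[f_i(u)\ne\langle A_i,u\rangle]=O(\delta). \tag{4}$$
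*Moreover, $A$ is admissible with probability $1-O(\delta)$, and for every $\xi\in\mathbb F_2^d$,*
$$\big|\mathbb E_\nu(-1)^{\langle A,\xi\rangle}-\mathbb E_{\alpha\sim\theta}(-1)^{\langle\alpha,\xi\rangle}\big|=O(\delta). \tag{5}$$

*Proof.* By Lemma 3.1 and the linearity test, the expected relative distance between $f_i$ and $\langle A_i,\cdot\rangle$ is $O(\delta)$. Fix $u$, and draw $v$ uniformly and independently of the ranking. With probability $1-O(\delta)$, equation (2) holds for $(u,v)$ and the two functions agree at both $v$ and $u\oplus v$. They then agree at $u$, which proves (4).

Let $c$ consist of the first $r$ coordinates of $A$, and consider the bilinear form over $\mathbb F_2$
$$\beta_c(u,v)=\langle c,u\wedge v\rangle+\langle c,u\rangle\langle c,v\rangle,\qquad u,v\in\mathbb F_2^r .$$
The carry in a satisfied equation is the product of its two inputs. By (4) and our choice of carries, $\Pr[\beta_c(u,v)=1]=O(\delta)$ for each $(u,v)$.

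If $c_j=c_k=1$ with $j\ne k$, then $\beta_c(e_j,e_k)=1$. A nonzero bilinear form equals 1 on at least a quarter of all pairs. Averaging over $(u,v)$ shows that $A$ is inadmissible with probability $O(\delta)$.

Finally, (3) and (4) imply that, with probability $1-O(\delta)$,
$$(-1)^{\langle A,\xi\rangle}=\prod_{\ell=1}^s\big(1-2g_\ell(\xi_{2\ell-1},\xi_{2\ell})\big).$$
Under $\mu$, this identity always holds and $A=\alpha$. The $s$ variables on the right have distinct types, so Lemma 3.1 gives (5). ∎

The next lemma is the only step that uses the independence of utilities.

**Lemma 3.3.** *For two draws from the same random component, $\Pr[A\ne A']=O(\delta)$.*

*Proof.* Fix $i$ and $u$. The value of $f_i(u)$ depends only on its own utility and those of the $2q-1$ pivots. Replace these $2q$ coordinates of $U$ by those of $U'$, one at a time. Every intermediate ranking has law $\nu$. We claim that each step changes the value with probability $O(\delta)$.

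Replacing the utility of a pivot changes the zone of $f_i(u)$ by at most one. The two permitted zones are $q\ge2$ apart. So if the value changes, the variable is misplaced before or after the step.

Replacing the utility of $f_i(u)$ changes the value of no other variable. If $u\ne0$, choose $v\notin\{0,u\}$, and if $u=0$, choose $v=0$. In both cases, $u$ occurs an odd number of times in the list $u,v,u\oplus v$. A change of value thus flips $f_i(u)\oplus f_i(v)\oplus f_i(u\oplus v)$, so equation (2) fails before or after the step.

The claim now follows from Lemma 3.1. Combining it with (4), we obtain
$$\Pr[\langle A_i,u\rangle\ne\langle A_i',u\rangle]=O(\delta)\quad\text{for every }u.$$
Distinct linear functions differ on half of their inputs, so $\Pr[A_i\ne A_i']=O(\delta)$. Summing over the $2s$ values of $i$ completes the proof. ∎

We can now state the main result.

**Theorem 3.4.** *For every $s\ge2$ there is $c_s>0$ such that, for all $n\ge320s$ and $0\le\varepsilon<c_s$,*
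$$K^*(n,s,\varepsilon)=\Theta\big(\min\{n^s,\ \varepsilon^{-2}\log(2+n^s\varepsilon^2)\}\big),$$
*where the minimum is $n^s$ if $\varepsilon=0$. The lower bound also holds for mixtures of arbitrary independent-utility models.*

**Remark 3.1.** Take $s=2$ and $\varepsilon=1/n$. Some populations then require $\Omega(n^2)$ Bradley–Terry components. Such a mixture has $\Omega(n^3)$ parameters, although it only has to match $\binom n2$ probabilities.

*Proof.* The upper bound is Lemma 2.1.

For the lower bound, Lemmas 2.3 and 3.3 give a distribution on at most $K$ points of $\mathbb F_2^d$ that is within $O(\delta)$ of the law of $A$. By Lemma 3.2, its inadmissible points have total mass $O(\delta)$. Move them to the origin, which does not increase the support size. By (5), every Fourier coefficient of the result is within $C\delta$ of that of $\theta$, where $C=C(s)$.

Keep only the first $r+m$ coordinates. This gives a distribution $\theta'$ on at most $K$ points of $\Omega$. Put $\Delta=\theta-\theta'$. Taking $\xi=(\sigma,u,0)$ with $\sigma\in\mathbb F_2^r$ and $u\in\mathbb F_2^m$, we have
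$$\Big|\widehat\Delta_0(u)+\sum_{j=1}^r(-1)^{\sigma_j}\widehat\Delta_j(u)\Big|\le C\delta .$$
For each $u$, choose $\sigma$ so that all terms have the same sign. This gives $\|\Delta\|\le C\delta$. With $c_s=1/(48C)$, Lemma 2.2 yields
$$\delta\le c_s2^{-m/2}\quad\Longrightarrow\quad K>r2^m/48^2. \tag{6}$$

It remains to choose the parameters. Let $m$ be the largest integer in $[0,d-1]$ with $\varepsilon<c_s2^{-m/2}$, and let $r=\min\{b,d-m\}$. Then (6) gives $K^*>r2^m/48^2$.

If $m=d-1$, this is $\Omega(n^s)$. Otherwise $2^m=\Theta(\varepsilon^{-2})$, so $2^{d-m}=\Theta(n^s\varepsilon^2)$. Since $d-m\ge1$, we get
$$r\ge\frac{d-m}{2s}=\Omega\big(\log(2+n^s\varepsilon^2)\big),$$
and the bound follows. ∎

Theorem 3.4 shows that plain sampling of rankings is optimal up to a constant whenever $\varepsilon\ge n^{-s/2+\eta}$ for a fixed $\eta>0$. As $\varepsilon$ approaches $n^{-s/2}$, halving removes the logarithm. Below that accuracy, approximation is as expensive as exact representation.

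## 4 Slates of Unrestricted Size

The constants in Section 3 depend on $s$, so the case $s=n$ needs its own constructions.

### 4.1 How many components does polynomial accuracy need?

Large slates can check the relevant part of a ranking all at once, and a single pivot is enough. We recover Fourier coefficients as signed sums of conjunctions. Similar product queries are used in lower bounds for contingency tables and itemset sketches (Kasiviswanathan et al., 2010; Liberty et al., 2016).

**Lemma 4.1.** *Let $n\ge8$ and $r=\lfloor n/4\rfloor$. Let $t\ge0$ be an integer and let $N=2^m\le(n/(4t))^t$, where the bound is read as 1 if $t=0$. There is a RUM $\mu$ such that every mixture $\nu$ of independent-utility models with*
$$\operatorname{dist}_n(\mu,\nu)\le\frac1{4000(t+1)2^t\sqrt N} \tag{7}$$
*has more than $rN/48^2$ components.*

*Proof.* Write $m=m_1+\dots+m_t$ with $2^{m_i}\le n/(2t)$. Choose a pivot $p$ and disjoint blocks of items $B_0\cong\{0,\dots,r\}$ and $B_i\cong\mathbb F_2^{m_i}$ for $i\in[t]$. To sample from $\mu$, draw $(j,a_1,\dots,a_t)$ from the distribution $\theta$ of Lemma 2.2 and output
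$$a_1\succ\dots\succ a_t\succ j\succ p\succ\text{all other items, by label}.$$
Let $\nu$ have $K$ components, and put $\delta=\operatorname{dist}_n(\mu,\nu)$. For any ranking, let $A_i$ be the highest item of $B_i$, so that $A=(A_0,\dots,A_t)\in\Omega$.

*Checking the ranking.* For $T\subseteq B_i$, let $\rho(T)=1-\nu_{T\cup\{p\}}(p)$ be the probability that some item of $T$ is above $p$. The probability that both $T$ and $B_i\setminus T$ contain such an item is
$$\rho(T)+\rho(B_i\setminus T)-\rho(B_i)\le3\delta,$$
because the corresponding expression for $\mu$ is zero. A uniformly random $T$ separates two given items with probability $1/2$. So $B_i$ has at least two items above $p$ with probability at most $6\delta$. It has none with probability at most $\delta$.

Call a ranking *regular* if every block has exactly one item above $p$, and $A_i\succ A_0$ for all $i\ge1$. The slate $B_i\cup B_0$ gives $\Pr[A_0\succ A_i]\le\delta$. Hence a ranking is irregular with probability at most $8(t+1)\delta$.

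*Comparing two draws.* Take $U,U'$ as in Section 2.3, and replace the pivot's utility in $U'$ by that in $U$. This does not change $A'$. Suppose both rankings have exactly one item of $B_i$ above $p$, and $A_i\ne A_i'$. A hybrid chosen by fair coins then has zero or two such items with probability $1/2$. All three rankings have law $\nu$, so
$$\Pr[A_i\ne A_i']\le7\delta+7\delta+2\cdot7\delta .$$
By Lemma 2.3, the law of $A$ is within $28(t+1)\delta$ of some $\theta'$ with at most $K$ support points.

*Reading the coefficients.* Let $T_i\subseteq B_i$ for $i\in[t]$. In a regular ranking, $j\in B_0$ wins $B_0\cup T_1\cup\dots\cup T_t$ exactly when $A_0=j$ and $A_i\notin T_i$ for every $i\in[t]$. Therefore $\Delta=\theta-\theta'$ satisfies
$$\sum_{j=1}^r\Big|\sum_a\Delta(j,a)\prod_{i=1}^t\mathbb 1\{a_i\notin T_i\}\Big|\le2\big(1+36(t+1)\big)\delta\le74(t+1)\delta .$$
Each factor of $(-1)^{\langle a,u\rangle}=\prod_i(-1)^{\langle a_i,u_i\rangle}$ is a difference of two such indicators. Expanding the product gives $\|\Delta\|\le74(t+1)2^t\delta$. Under (7), this is below $1/(48\sqrt N)$, and Lemma 2.2 applies. ∎

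**Theorem 4.2.** *Fix $\gamma>0$. For all sufficiently large $n$ and $n^{-\gamma}\le\varepsilon<1/4000$,*
$$K^*(n,n,\varepsilon)=\Theta_\gamma(n/\varepsilon^2).$$
*If $\varepsilon\to0$ and $\log(1/\varepsilon)=o(n)$, then $K^*(n,n,\varepsilon)=n\,\varepsilon^{-2+o(1)}$. Both lower bounds hold for mixtures of arbitrary independent-utility models.*

*Proof.* Lemma 2.1 gives the upper bound $O(n/\varepsilon^2)$.

For the lower bounds, take the least $t\ge1$ with $(n/(4t))^t\ge\varepsilon^{-2}$. Let $N$ be the largest power of two for which the right side of (7) exceeds $\varepsilon$. Whenever $N\ge1$, Lemma 4.1 gives
$$K^*=\Omega\Big(\frac{n}{(t+1)^24^t\varepsilon^2}\Big).$$

In the first regime, $t\le\lceil2\gamma\rceil+1$ for large $n$, so this is the claimed bound. If $N<1$, then $\varepsilon$ is bounded below in terms of $\gamma$, and we apply Lemma 4.1 with $t=0$ and $N=1$ instead.

In the second regime, $t\le\lceil2\log_2(1/\varepsilon)\rceil=o(n)$. Thus $n/t\to\infty$, and the minimality of $t$ gives $t=o(\log(1/\varepsilon))$. Hence $N\ge1$ eventually, and $(t+1)^24^t=\varepsilon^{-o(1)}$. ∎

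### 4.2 From Small Error to Zero Error

For $\varepsilon=0$, we use the description of RUMs as flows in the Boolean lattice (Fiorini, 2004). We find a large face on which every limit of MNLs is a single ranking. Montúfar (2013) used this kind of support argument for mixtures of exponential families. Our face comes from the parity signing of the hypercube, familiar from Huang (2019).

**Theorem 4.3.** *For $n\ge5$,*
$$(n-4)2^{n-3}<K^*(n,n,0)\le(n-2)2^{n-1}+2 .$$

*Proof.* The upper bound is Lemma 2.1.

For $x\notin W\subseteq[n]$, let $(W,x)$ be the edge from $W$ to $W\cup\{x\}$. Rankings correspond to paths from $\emptyset$ to $[n]$. A RUM $\mu$ defines a unit flow $\varphi_\mu$, where $\varphi_\mu(W,x)$ is the probability that the items above $x$ are exactly $W$. For $x\in S$,
$$\mu_S(x)=\sum_{W\subseteq[n]\setminus S}\varphi_\mu(W,x).$$
By Möbius inversion, the choice probabilities determine the flow.

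*Even paths.* Call $(W,x)$ *even* if $W$ has an even number of elements smaller than $x$. Call a path even if all its edges are. For $x<y$ outside $W$, the edges $(W,y)$ and $(W\cup\{x\},y)$ have opposite parity. Hence two rankings that differ by an adjacent transposition cannot both be even.

Every $W$ can be reached from $\emptyset$ along even edges, by adding its elements in decreasing order. If $1\notin W$, we can also continue to $[n]$ as follows. Take the largest missing $x$ for which $(W,x)$ is even. It exists because $(W,1)$ is even. After $x$ is added, the edges of all larger missing items become even, and we add those items in decreasing order. If $x=1$, we have reached $[n]$. Otherwise 1 is still missing, and we repeat.

So every even edge of the subcube on $\{2,\dots,n\}$ lies on an even ranking. This subcube has $2^{n-1}$ vertices and $2^{n-2}+(n-2)2^{n-3}=n2^{n-3}$ even edges. The signed circulations on these edges therefore form a space of dimension at least $h=(n-4)2^{n-3}$.

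*The target.* The flow of the uniform distribution on even rankings is positive on all these edges. Adding any sufficiently small such circulation leaves a nonnegative unit flow on even edges, which decomposes into even paths. The convex hull of the flows of even rankings thus has dimension at least $h$. It cannot be covered by finitely many polytopes of dimension less than $h$. Hence some $\mu$ supported on even rankings has a flow that is not a mixture of the flows of $h$ or fewer even rankings.

*Limits of MNLs.* Suppose that mixtures of at most $h$ MNLs converge to $\mu$ in $\operatorname{dist}_n$. Pass to a subsequence along which the mixing weights and the ranking laws of the components converge. We may also assume that each component has a fixed sorted order $w_{(1)}\ge\dots\ge w_{(n)}$, and that the ratios $w_{(i+1)}/w_{(i)}$ converge. The limiting mixture has flow $\varphi_\mu$. So each limiting component of positive weight is supported on even rankings.

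An MNL builds its ranking by repeatedly choosing a remaining item with probability proportional to its weight. The sorted ranking thus has probability at least $1/n!$. Swapping its positions $i$ and $i+1$ multiplies this probability by
$$\frac{w_{(i+1)}+R}{w_{(i)}+R}\ge\frac{w_{(i+1)}}{w_{(i)}},\qquad R=\sum_{k>i+1}w_{(k)} .$$
These two rankings cannot both be even. Therefore, in each component of positive limiting weight, every ratio tends to zero and the component tends to a single even ranking. This makes $\varphi_\mu$ a mixture of the flows of at most $h$ even rankings, a contradiction. ∎

## 5 Conclusion

We have determined, up to constant factors, how many logit components are needed to approximate a general RUM on slates of any fixed size, at every sufficiently small error including zero. For unrestricted slates, we have done the same at polynomial accuracy and at zero error. All three lower bounds use a target whose choice probabilities force the components to be nearly deterministic, so that the $n$ parameters of a component buy only one support point.

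Two ranges remain open. One is the exact order when the slate size grows with $n$ but is $o(n)$. The other is the exact order for unrestricted slates when $\varepsilon$ is positive and superpolynomially small. There, Theorem 4.2 determines only the exponent of $\varepsilon$, and only while $\log(1/\varepsilon)=o(n)$.
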